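# Optimal Polynomial Approximation on Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Models for sets and distributions are often built by averaging a function over $N$-tuples of points. These averages are the degree-$N$ polynomials of the underlying measure. For functionals that are Lipschitz in the $p$-Wasserstein distance on $[0,1]^d$, the standard approximating polynomial plugs in an empirical measure and has error $N^{-1/\max\{d,2p\}}$, up to a logarithm. This paper determines the optimal error, up to constants, for every $d$ and $p$. It is $N^{-1/\max\{d,p\}}$, except when $d=p=1$, where it is $(\log N)/N$. On any compact metric space, packing numbers determine the required degree up to a factor $\log^{3/2}(1/\varepsilon)$, and this factor cannot be reduced. The construction uses truncated series expansions to imitate Gaussian measurements whose noise has order $1/N$ instead of $1/\sqrt N$. As a consequence, for $d\ge2$ and $p\le d$, the minimax risk of learning a population of distributions from $m$ groups of $N$ observations has order $\min\{N,\log m\}^{-1/d}$.

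## 1 Introduction

Many learning problems take a distribution as input. Point clouds, bags of words and populations of cells are all naturally described by probability measures (Szabó et al., 2016; Zaheer et al., 2017). A basic way to process such an input is to average a function over tuples of its points, as in Janossy pooling (Murphy et al., 2019). The tuple size $N$ governs both the cost of this operation and what it can express.

The same parameter limits learning from grouped data. Suppose each user or document has its own distribution and contributes only $N$ observations. Then the data reveal only the population averages of functions of $N$-tuples, however many groups are collected.

For binary observations, both questions are answered by Jackson's theorem. The optimal error has order $1/N$, whereas plugging in empirical frequencies gives $1/\sqrt N$. This gap is central to learning populations of parameters (Tian et al., 2017; Vinayak et al., 2019). Multivariate approximation gives related results for mixtures of discrete distributions, with bounds that grow with the dimension of the mixture (Li et al., 2015).

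On a continuous domain the space of measures is infinite-dimensional, and these results no longer apply directly. Polynomials remain dense, as the plug-in construction shows (Peyré, 2025, Section 4.4). The resulting rate is that of the empirical measure (Fournier & Guillin, 2015). To our knowledge, no better rate was known, even for measures on an interval.

This paper finds the optimal rate, and makes three contributions.

- It constructs polynomials of degree $O(R)$ that imitate a unit-variance Gaussian measurement of the mean of any feature map of norm at most $R$. The degree has no logarithmic factor and does not depend on the number of features.
- It proves matching upper and lower bounds for all cubes and all Wasserstein orders, and nearly matching bounds for all compact metric spaces. The critical case $p=d\ge2$ rests on a new transport inequality.
- It derives minimax rates for learning a population of distributions from small groups.

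**Notation.** Bold letters denote feature vectors, and $\|\cdot\|$ is the Euclidean norm. We write $\mu f=\int f\,d\mu$, and $|A|$ for Lebesgue measure. The vector $\mathbf g$ is standard Gaussian. Unless stated otherwise, the constants $C,c>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$ and $p$.

## 2 Preliminaries

### 2.1 Problem statement

Let $(X,\rho)$ be a compact metric space and $1\le p<\infty$. Equip the set $\mathcal P(X)$ of Borel probability measures with the Wasserstein distance $W_p$. A *polynomial of degree at most $N$* is a functional

$$P(\mu)=\int h(x_1,\dots,x_N)\,d\mu(x_1)\cdots d\mu(x_N)\tag{1}$$

with a bounded Borel kernel $h$. Degrees add under multiplication. The quantity of interest is

$$E_N:=\sup_F\ \inf_{\deg P\le N}\ \sup_{\mu\in\mathcal P(X)}|F(\mu)-P(\mu)|,\tag{2}$$

where $F$ ranges over real functionals that are 1-Lipschitz for $W_p$.

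Evaluated at the empirical measure of a set, (1) is $N$-ary pooling with a linear readout. Thus $E_N$ bounds the error of this model for sets of every size. Since $P(\mu)$ is the mean of an estimator, $E_N$ is also the smallest worst-case bias achievable with $N$ samples.

A third interpretation concerns a *population* $\Pi\in\mathcal P(\mathcal P(X))$. A group of $N$ observations from $\Pi$ has law $\Pi^{(N)}:=\int\mu^{\otimes N}d\Pi(\mu)$. Let $\mathcal W$ be the 1-Wasserstein distance between populations, with ground metric $W_p$. The usual duality between approximation and moment matching takes the following form.

**Proposition 2.1.** *It holds that*

$$2E_N=\sup\{\mathcal W(\Pi,\Pi'):\Pi^{(N)}=\Pi'^{(N)}\}.$$

*Moreover, $E_N$ is unchanged if the kernels in (1) are required to be continuous.*

### 2.2 Limitations of the plug-in polynomial

Let $\mu_N$ be the empirical measure of $N$ independent draws from $\mu$. The plug-in, or Bernstein, polynomial is $\mu\mapsto\mathbb EF(\mu_N)$. Its worst-case error is exactly $\sup_\mu\mathbb EW_p(\mu_N,\mu)$, as the choice $F=W_p(\cdot,\mu)$ shows.

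On $[0,1]^d$ this error has order $N^{-1/\max\{d,2p\}}$, with at most a logarithmic correction when $d=2p$ (Fournier & Guillin, 2015). For $p=1$ and $d=2$ a correction does occur (Ajtai et al., 1984).

The term $N^{-1/(2p)}$ arises because empirical masses fluctuate by $N^{-1/2}$. Table 1 shows that other polynomials can avoid this loss.

**Table 1.** Worst-case error at degree $N$, up to constants.

| Setting | Plug-in polynomial | Optimal (this paper) |
|---|---|---|
| $W_1$, $d=1$ | $N^{-1/2}$ | $(\log N)/N$ |
| $W_1$, $d=2$ | at least $\sqrt{(\log N)/N}$ | $N^{-1/2}$ |
| $W_2$, $d=1,2$ | $N^{-1/4}$ | $N^{-1/2}$ |
| $W_2$, $d=3$ | $N^{-1/4}$ | $N^{-1/3}$ |
| Total variation, $2\le k\le N$ symbols | $\sqrt{k/N}$ | $k/N$ |

## 3 Approximation via truncated expansions

The construction is easiest to describe as a randomized procedure whose outcome probabilities are polynomials in $\mu$. Section 3.1 develops such procedures, and Section 3.2 states the resulting bounds. Complete proofs are in the appendices.

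### 3.1 Polynomial probes

A *probe of degree $N$* is a finite family $(P_z)_{z\in Z}$ of polynomials of degree at most $N$ that are nonnegative and sum to one on $\mathcal P(X)$. At $\mu$, it outputs $z$ with probability $P_z(\mu)$. Three facts are immediate.

1. Drawing $n$ points from $\mu$ and recording their cells in a finite partition is a probe of degree $n$.
2. Probes can be run in succession, each chosen according to earlier outputs, and their degrees add.
3. The expected output of a real-valued probe is a polynomial of no larger degree.

A probe need not be implementable by sampling, because its kernels may be negative. This freedom permits higher accuracy. The first step is to approximate a complex exponential by a polynomial that stays bounded at every measure.

**Proposition 3.1 (phase polynomials).** *Let $\xi:X\to\mathbb R$ be Borel with finitely many values, $S\ge1$ and $0<\eta<1$. There is a complex polynomial $T$ of degree at most $C_\eta S$ such that $|T|\le1$ on $\mathcal P(X)$, and*

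$$|T(\mu)-e^{i\mu\xi}|\le\eta\qquad\text{whenever }\mu(\xi^4)\le S^4 .$$

*The constant $C_\eta$ depends only on $\eta$.*

*Proof (sketch).* Split $\xi$ according to its magnitude, and truncate the exponential series of each piece. The remainder decays super-exponentially, but it can be large when the piece has unusually large mass. A truncated binomial sum suppresses the polynomial at exactly those measures. The degrees needed for the pieces sum to $O_\eta(S)$. ∎

Superposing phase polynomials and taking a squared modulus gives the main tool.

**Theorem 3.2 (Gaussian probe).** *Let $\boldsymbol\phi:X\to\mathbb R^D$ be Borel with finitely many values, and suppose $\|\boldsymbol\phi(x)\|\le R$ for all $x$, where $R\ge1$. Let $\mathsf A$ be a Borel map from $\mathbb R^D$ to a finite set. There is a probe of degree at most $CR$ whose output law, at every $\mu$, is within total variation $1/10$ of the law of $\mathsf A(\mu\boldsymbol\phi+\mathbf g)$. The constant $C$ is absolute.*

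**Remark 3.3.** The ingredients have precedents. Squared kernels are classical in approximation theory (Newman & Shapiro, 1964). Drucker & de Wolf (2011) derived Jackson's theorem from quantum counting through the polynomial method of Beals et al. (2001). Our Fourier superposition follows quantum algorithms for multivariate estimation (van Apeldoorn, 2021; Cornelissen et al., 2022), which achieve accuracy of this type up to polylogarithmic factors. Splitting by magnitude appears in Heinrich (2002). The sharp rates below require the logarithm-free form in Theorem 3.2.

All our upper bounds use the following template.

> **Algorithm 1: a probe for $F(\mu)$**
>
> **Input:** functional $F$, accuracy $\varepsilon$, pilot size $n\ge0$, radius $R\ge1$.
>
> 1. Draw $n$ points from $\mu$ and record their cells in a fixed finite partition.
> 2. From this record, choose a finitely valued $\boldsymbol\phi$ with $\|\boldsymbol\phi\|\le R$, and a seminorm $\|\cdot\|_*$.
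> 3. Set $\mathbf y=\mu\boldsymbol\phi+\mathbf g$.
> 4. Choose $\nu\in\mathcal P(X)$ minimizing $\|\nu\boldsymbol\phi-\mathbf y\|_*$.
>
> **Output:** $F(\nu)$, rounded to a multiple of $\varepsilon$.

In Step 4 we restrict $\nu$ to one fixed point in each level set of $\boldsymbol\phi$. The minimization is then over a finite simplex, and a minimizer can be chosen measurably. It satisfies

$$\|(\nu-\mu)\boldsymbol\phi\|_*\le2\|\mathbf g\|_* .\tag{3}$$

Suppose $W_p(\mu,\nu)\le\varepsilon$ with probability at least $9/10$ for every $\mu$. Apply Theorem 3.2 to Steps 3–4 and the output. This gives a probe of degree $n+CR$ that is within $2\varepsilon$ of $F(\mu)$ with probability at least $3/4$.

Direct repetition would remove the failure probability at the price of a logarithm. Combining several accuracies avoids this.

**Proposition 3.4.** *Let $F$ be 1-Lipschitz and $\varepsilon>0$. For each integer $i\ge0$ with $2^i\varepsilon<\operatorname{diam}X$, suppose a probe of degree $N_i$ is within $2^i\varepsilon$ of $F(\mu)$ with probability at least $3/4$, for every $\mu$. Then a polynomial of degree at most $\sum_i(12i+1)N_i$ approximates $F$ uniformly within $13\varepsilon$.*

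### 3.2 Error bounds

We consider three settings, beginning with the most general. Let $M_j$ be the largest number of points of $X$ at mutual distance at least $2^{-j}$. For $J\ge1$, define

$$\underline N_J:=\max_{1\le j\le J}2^{(J-j)p}M_j,\qquad
\overline N_J:=\Big(\sum_{j=1}^J\big(2^{(J-j)p}M_j\big)^{2/3}\Big)^{3/2}.$$

**Theorem 3.5 (compact spaces).** *There are absolute constants $C,c>0$ such that, for every compact $X$ of diameter one, every $p\ge1$ and every $J\ge1$,*

$$N\ge C\,\overline N_J\ \Longrightarrow\ E_N\le C2^{-J},\qquad\qquad
N\le\underline N_J\ \Longrightarrow\ E_N\ge c2^{-J}.$$

The two thresholds satisfy $\underline N_J\le\overline N_J\le J^{3/2}\underline N_J$. For an alphabet of $k\ge2$ symbols with the discrete metric, $W_1$ is total variation and $M_j=k$. In this case the theorem gives

$$E_N\asymp\min\{1,k/N\},\tag{4}$$

with absolute constants.

For cubes, the gap between the thresholds matters precisely when $p=d$. The next theorem, our main result, closes it.

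**Theorem 3.6 (cubes).** *Let $X=[0,1]^d$ with the Euclidean metric, $1\le p<\infty$ and $N\ge2$. Then*

$$E_N\asymp\begin{cases}(\log N)/N,&d=p=1,\\[2pt] N^{-1/\max\{d,p\}},&\text{otherwise.}\end{cases}$$

The upper bound improves the plug-in exponent whenever $d<2p$. For $d>2p$, the lower bound shows that the plug-in polynomial is already optimal.

The two critical cases differ for a geometric reason. On a line, mass errors from all scales must be corrected along the same route, so they accumulate. In higher dimensions, a coarse error can be spread over many routes unless empty regions block them. Those regions have limited total volume, and the pilot sample in Algorithm 1 locates them.

The last setting shows that the factor $J^{3/2}$ is necessary.

**Theorem 3.7 (binary sequences).** *Let $X=\{0,1\}^{\mathbb N}$ and $\rho(x,y)=2^{-\ell/p}$, where $\ell$ is the length of the common prefix of $x$ and $y$. For $N\ge2$,*

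$$E_N\asymp\big((\log N)^{3/2}/N\big)^{1/p}.$$

For $p=2$, this space and the square both have $M_j\asymp4^j$, yet they attain opposite ends of Theorem 3.5. The order of the packing numbers therefore cannot determine the degree more precisely.

## 4 Learning from grouped data

Draw $\mu_1,\dots,\mu_m$ independently from an unknown population $\Pi$, and observe $N$ independent points from each. The minimax risk is

$$\mathcal R(m,N):=\inf_{\hat\Pi}\sup_\Pi\mathbb E\,\mathcal W(\hat\Pi,\Pi).$$

**Theorem 4.1.** *Let $m,N\ge2$.*

*(a) For $X=[0,1]^d$ with $d\ge2$ and $1\le p\le d$,*

$$\mathcal R(m,N)\asymp\min\{N,\log m\}^{-1/d}.$$

*(b) For $2\le k\le N$ symbols under total variation, $\mathcal R(m,N)\asymp k/N$ whenever $m\ge e^{CN}$. The constants here are absolute.*

For example, take $W_2$ in the plane. Replacing each group by its empirical measure requires $N\gtrsim\log^2m$ to reach the best possible risk $(\log m)^{-1/2}$. By part (a), groups of size $N\asymp\log m$ are necessary and sufficient. By (4), Proposition 2.1 and part (b), the smallest group size that allows every population on $k$ symbols to be learned to a small accuracy $\varepsilon$ has order $k/\varepsilon$.

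## 5 Conclusions

This paper established a Jackson theorem on Wasserstein space. On cubes, optimal polynomials move the critical dimension from $2p$ to $p$, and a logarithm remains only for $W_1$ on the line. The same rates describe how well small groups identify a population. The results concern approximation and information: the kernels may be exponentially large in $N$, and we make no claim of computational efficiency.

## Ethics Statement

This is a mathematical study that uses no data or human subjects.

## Reproducibility Statement

No experiments are reported. The appendices prove all stated results.

## A Derivation of the Polynomial Probes

### A.1 Proof of Proposition 2.1

Let $\Delta$ be the supremum in the statement, and let $E_N'\ge E_N$ be the value of (2) with continuous kernels.

If $\Pi^{(N)}=\Pi'^{(N)}$, every polynomial $P$ of degree at most $N$ has the same mean under both populations. Hence $\int F\,d(\Pi-\Pi')\le2\sup|F-P|$. Kantorovich–Rubinstein duality gives $\Delta\le2E_N$.

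Conversely, let a 1-Lipschitz $F$ have distance $e>0$ from the polynomials with continuous kernels. Since $\mathcal P(X)$ is compact, the Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates these polynomials and integrates $F$ to $e$. It annihilates constants, so it equals $(\Pi-\Pi')/2$ for two probability measures. These satisfy $\Pi^{(N)}=\Pi'^{(N)}$, and thus $2e\le\Delta$.

Therefore $\Delta\le2E_N\le2E_N'\le\Delta$. ∎

### A.2 Proof of Proposition 3.1

Call $\mu$ *regular* if $\mu(\xi^4)\le S^4$. Set $A_0=\{|\xi|\le2S\}$ and $A_k=\{2^kS<|\xi|\le2^{k+1}S\}$ for $k\ge1$. Define

$$v_k=\mu(\xi1_{A_k}),\qquad\sigma_k=16^k\mu(A_k),\qquad V_k=2S\,8^{-k}.$$

Every $\mu$ satisfies $|v_k|\le V_k\sigma_k$. If $\mu$ is regular, Markov's inequality gives $\sigma_k\le1$. With $k_*=\lceil\log_8(S/\eta)\rceil$, regular measures therefore satisfy

$$\sum_{k>k_*}|v_k|\le\eta/2.\tag{5}$$

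*Detecting large mass.* For $k\ge1$, let $r=4^{k-1}$ and write $\mu(A_k)=\sin^2\theta$. Put

$$h_k=\frac{\sin^2r\theta}{r^2\sin^2\theta}=\frac1{r^2}\sum_{a,b=1}^r\cos\big(2(a-b)\theta\big).$$

This is a polynomial of degree $r-1$ in $\mu(A_k)$, with values in $[0,1]$. Using $1-\cos2j\theta\le2j^2\sin^2\theta$ and $\sum_{a,b}(a-b)^2\le r^4/6$, we obtain

$$\sigma_kh_k\le16,\qquad1-h_k\le\sigma_k/48.\tag{6}$$

Set $h_0=1$. Then (6) also holds for $k=0$.

*Truncation.* For $0\le k\le k_*$, let

$$L=L_k=\lceil350V_k\rceil+(k_*-k)+\lceil\log_2(12/\eta)\rceil,$$

and define

$$G_k=\sum_{l=L}^{2L}\binom{2L}{l}h_k^l(1-h_k)^{2L-l},\qquad
T_k=G_k\sum_{l=0}^{L-1}\frac{(iv_k)^l}{l!}.$$

We have $0\le G_k\le\min\{1,(4h_k)^L\}$ and $1-G_k\le(4(1-h_k))^L$. By Taylor's theorem and (6), every $\mu$ satisfies

$$|T_k-G_ke^{iv_k}|\le(4h_k)^L\Big(\frac{eV_k\sigma_k}{L}\Big)^L\le\Big(\frac{64eV_k}{L}\Big)^L\le2^{-L}.$$

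Thus $\tilde T_k=T_k/(1+2^{-L})$ has modulus at most one everywhere. For regular $\mu$ we also have $1-G_k\le12^{-L}$, so $|\tilde T_k-e^{iv_k}|\le3\cdot2^{-L}$.

Let $T=\prod_{k\le k_*}\tilde T_k$. Since $\sum_k3\cdot2^{-L_k}\le\eta/2$, the error bound follows from (5). Finally,

$$\deg T\le\sum_{k\le k_*}2\cdot4^kL_k\le CS\sum_k2^{-k}+C_\eta4^{k_*}\le C_\eta'S,$$

because $4^{k_*}\le4(S/\eta)^{2/3}$. ∎

### A.3 Proof of Theorem 3.2

Let $\chi(\mathbf y)=(2\pi)^{-D/4}e^{-\|\mathbf y\|^2/4}$, so that $\chi^2$ is the density of $\mathbf g$. If $\hat\chi$ is its unitary Fourier transform, then $\hat\chi^2$ is the density of $\boldsymbol\zeta\sim\mathcal N(0,I/4)$.

Take $\eta=1/40$ and $S=R/\sqrt\eta$. Let $T_{\boldsymbol\zeta}$ be the polynomial constructed above for $\xi=\langle\boldsymbol\zeta,\boldsymbol\phi\rangle$. For any fixed $\mu$, we have $\mathbb E\,\mu(\xi^4)\le3R^4/16$. Hence $\mu$ fails to be regular with probability at most $3\eta^2/16$, and

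$$\mathbb E\big|T_{\boldsymbol\zeta}(\mu)-e^{i\langle\boldsymbol\zeta,\mu\boldsymbol\phi\rangle}\big|^2\le\eta^2+\tfrac34\eta^2\le4\eta^2.\tag{7}$$

Define

$$\Psi_\mu(\mathbf y)=(2\pi)^{-D/2}\int\hat\chi(\boldsymbol\zeta)\,T_{\boldsymbol\zeta}(\mu)\,e^{-i\langle\boldsymbol\zeta,\mathbf y\rangle}\,d\boldsymbol\zeta .$$

Plancherel's theorem and (7) give $\|\Psi_\mu\|_{L^2}\le1$ and $\|\Psi_\mu-\chi(\cdot-\mu\boldsymbol\phi)\|_{L^2}\le2\eta$. By Cauchy–Schwarz, $|\Psi_\mu|^2$ is within $4\eta$ in $L^1$ of the density of $\mu\boldsymbol\phi+\mathbf g$.

All the $T_{\boldsymbol\zeta}$ lie in one finite-dimensional space, namely the polynomials of degree at most $C_\eta S$ in the masses of the level sets of $\boldsymbol\phi$. Their coefficients in a fixed basis are Borel in $\boldsymbol\zeta$ by construction. They are bounded because $|T_{\boldsymbol\zeta}|\le1$. Thus $\Psi_\mu$ is a polynomial in $\mu$ with coefficients in $L^2$, and

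$$P_z(\mu)=\int_{\mathsf A^{-1}(z)}|\Psi_\mu(\mathbf y)|^2\,d\mathbf y$$

is a nonnegative polynomial of degree at most $2C_\eta S$.

The polynomial $1-\sum_zP_z$ takes values in $[0,4\eta]$. Adding it to one of the $P_z$ gives a probe with total variation error at most $4\eta=1/10$. ∎

### A.4 Proof of Proposition 3.4

Write $\varepsilon_i=2^i\varepsilon$, and let $I$ be the first index with $\varepsilon_I\ge\operatorname{diam}X$. For $i<I$, let $Y_i$ be the median of $12i+1$ independent runs of the $i$-th probe. Say that $i$ *fails* if $|Y_i-F(\mu)|>\varepsilon_i$. By Hoeffding's inequality, this has probability at most $e^{-(12i+1)/8}\le4^{-i}$.

Let $U_I$ be the value of $F$ at any fixed measure. For $i=I-1,\dots,0$, let $U_i$ be the point of $[U_{i+1}-\varepsilon_{i+1},U_{i+1}+\varepsilon_{i+1}]$ nearest to $Y_i$.

If no index $l\ge i$ fails, induction gives $|U_i-F(\mu)|\le\varepsilon_i$. We always have $|U_0-U_i|\le2\varepsilon_i$. So if $i$ is the largest failing index, $|U_0-F(\mu)|\le3\varepsilon_{i+1}$. It follows that

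$$\mathbb E|U_0-F(\mu)|\le\varepsilon+\sum_{i\ge0}6\cdot2^i4^{-i}\varepsilon=13\varepsilon .$$

The required polynomial is $\mathbb EU_0$. ∎

## B Error Analysis

### B.1 Proof of Theorem 3.5

**Upper bound.** We use noisy masses on nested partitions, as in private synthetic data (He et al., 2023; Boedihardjo et al., 2024).

For $1\le j\le J$, choose a maximal $2^{-j}$-separated set $Z_j$. Map each point of $X$ to a nearest point of $Z_J$, then to a nearest point of $Z_{J-1}$, and so on, breaking ties in a fixed order. The fibres form nested Borel partitions $\mathcal Q_j$, with at most $M_j$ cells of diameter at most $2^{2-j}$. Put $\mathcal Q_0=\{X\}$.

Given $\mu$ and $\nu$, match as much mass as possible within the cells of $\mathcal Q_J$, then within those of $\mathcal Q_{J-1}$, and so on. After level $j$, the unmatched mass is $\frac12\sum_{Q\in\mathcal Q_j}|(\nu-\mu)(Q)|$. This gives the standard bound (cf. Weed & Bach, 2019)

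$$W_p^p(\mu,\nu)\le4^p2^{-Jp}+8^p\sum_{j=1}^J2^{-jp}\sum_{Q\in\mathcal Q_j}|(\nu-\mu)(Q)|.\tag{8}$$

Let $t_j=2^{(J-j)p}M_j$, $R=\overline N_J$ and $a_j=t_j^{1/3}R^{2/3}$. Then $\sum_ja_j^2=R^2$ and $\sum_jt_j/a_j=1$. Run Algorithm 1 with $n=0$, features $\phi_{j,Q}=a_j1_Q$, and

$$\|\mathbf y\|_*=\sum_j2^{-jp}a_j^{-1}\sum_{Q\in\mathcal Q_j}|y_{j,Q}|.$$

We have $\mathbb E\|\mathbf g\|_*\le2^{-Jp}$. By (3), (8) and Markov's inequality, $W_p^p(\mu,\nu)\le21\cdot8^p2^{-Jp}$ with probability at least $9/10$.

We thus have a probe of degree $C\overline N_J$ and accuracy $336\cdot2^{-J}$. Since $\overline N_{J-i}\le2^{-i}\overline N_J$, Proposition 3.4 proves the upper bound.

**Lower bound.** We show that if $X$ contains $k\ge2$ points at mutual distance at least $r$, then

$$E_N\ge c\,r\min\{1,k/N\}^{1/p}\tag{9}$$

with $c$ absolute. The theorem follows by taking $r=2^{-j}$ and $k=M_j$ for the index $j$ that attains $\underline N_J$.

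The argument uses the connection between secret sharing and polynomial degree (Bogdanov et al., 2016). Let $c_0=1/20$, and consider two encodings of a bit $b$.

- To *share* $b$ into $n$ bits is to sample from the law $\lambda_b$ of Lemma B.1 below.
- To *split* $b$ into $q$ bits is to sample a uniform string of length $q$ with parity $b$. Any proper subset of these bits is uniform.

Form $n=\lfloor k/2\rfloor$ disjoint pairs of the points, and let $q=\lfloor N/(c_0n)\rfloor+1$. Share $b$ into $n$ bits, and split each independently into a block of $q$ bits. If block $i$ has sum $s_i$, give the two points of pair $i$ masses $s_i/(nq)$ and $(q-s_i)/(nq)$. Let $\Pi_b$ be the law of this measure.

Any $N$ bits contain fewer than $c_0n$ complete blocks, so their law does not depend on $b$. The measure is affine in the bits, and therefore $\Pi_0^{(N)}=\Pi_1^{(N)}$.

Two measures from the supports of $\Pi_0$ and $\Pi_1$ have different $s_i$ for at least $c_0n$ indices. Their total variation distance is at least $c_0/q$, so their $W_p$ distance is at least $r(c_0/q)^{1/p}$. Since $q\le61\max\{1,N/k\}$, Proposition 2.1 gives (9). ∎

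**Lemma B.1.** *For every $n\ge1$ there are laws $\lambda_0,\lambda_1$ on $\{0,1\}^n$ whose supports are at Hamming distance at least $c_0n$, and whose marginals agree on every set of fewer than $c_0n$ coordinates.*

*Proof.* This is coset coding (Ozarow & Wyner, 1984). For $n\le20$, use the point masses at $0^n$ and $1^n$.

For $n>20$, at most $2^{0.29n}$ strings have weight below $c_0n$. A uniform binary matrix with $\lceil n/2\rceil$ rows and $n$ columns annihilates a fixed nonzero string with probability $2^{-\lceil n/2\rceil}$. By a union bound, some such matrix has every set of fewer than $c_0n$ columns linearly independent.

Let $\mathcal C$ be its row space. The uniform law on any coset of $\mathcal C$ has uniform marginals on those sets. Since $2^{\lceil n/2\rceil}2^{0.29n}<2^n$, some string $y$ is at distance at least $c_0n$ from $\mathcal C$. Take the uniform laws on $\mathcal C$ and $y+\mathcal C$. ∎

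### B.2 Proof of Theorem 3.6 when $(d,p)\ne(1,1)$

Apply (9) first to two points at distance one, and then to a grid of at least $N$ points with spacing of order $N^{-1/d}$. This gives $E_N\gtrsim N^{-1/\max\{d,p\}}$.

If $d=1$ and $p>1$, then $M_j=2^j+1$ and $\overline N_J\lesssim2^{Jp}$. Theorem 3.5 gives the upper bound.

Now let $d\ge2$ and $n\ge K:=3d+1$. We specify Algorithm 1 with $R=n$ so that, for every $\mu$,

$$\mathbb E\,W_d^d(\mu,\nu)\le C/n.\tag{10}$$

This suffices. Indeed, $W_p\le W_d$ for $p\le d$, and $W_p^p\le CW_d^d$ for $p>d$. By Markov's inequality, (10) yields probes of accuracy $\varepsilon$ and degree $C\varepsilon^{-\max\{d,p\}}$ for all $\varepsilon<\sqrt d$. Proposition 3.4 then applies.

**The tree.** Take dyadic cubes to be half-open, except at the outer boundary, so that each level partitions $X$. Write $r_Q$ for the side length of $Q$. Draw $n$ pilot points. Starting from $X$, split a cube into its $2^d$ children whenever it has volume greater than $1/n$ and contains at least $K$ pilot points.

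Let $\mathcal I$ be the set of split cubes, which includes $X$. The letter $L$ ranges over leaves, and $L^+$ is the parent of $L$. We write $Q'\prec Q$ when $Q'$ is a child of $Q$. For $Q\in\mathcal I$, set

$$\beta_Q=\sum_{L\subset Q}(r_L/r_Q)^{d+1/3},\qquad
B_Q=1+\sum_{\tilde Q\in\mathcal I,\ \tilde Q\supseteq Q}\beta_{\tilde Q}.$$

Thus $\beta_Q$ is large when $Q$ contains relatively large leaves. In particular, $\beta_{L^+}\ge2^{-d-1/3}$.

Since $\beta_Q/B_Q^2\le(B_Q-\beta_Q)^{-1}-B_Q^{-1}$, telescoping gives

$$\sum_{Q\in\mathcal I,\ Q\ni x}\beta_Q/B_Q^2\le1\qquad\text{for all }x.\tag{11}$$

Since $\sum_{i\ge1}2^{-i/3}<4$, every $Q_0\in\mathcal I$ satisfies

$$\sum_{Q\in\mathcal I,\ Q\subseteq Q_0}|Q|\beta_Q=\sum_{L\subset Q_0}|L|\sum_{L\subsetneq Q\subseteq Q_0}(r_L/r_Q)^{1/3}\le4|Q_0|.$$

Let $s=\sum_{Q\in\mathcal I}\beta_Q1_Q$. Expand $s^k$ over nested $k$-tuples of cubes and apply the last inequality $k$ times. This gives $\int s^k\,dx\le k!\,4^k$. As $B_Q\le1+s$ on $Q$, we obtain

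$$\sum_{Q\in\mathcal I}|Q|\beta_QB_Q^{3d}\le C,\qquad\sum_L|L|B_{L^+}^{6d}\le C.\tag{12}$$

**The features.** For $Q\in\mathcal I$ and $Q'\prec Q$, let

$$\phi_{Q'}=\frac{n\sqrt{\beta_Q}}{B_Q}1_{Q'},\qquad
\|\mathbf y\|_*^{3d}=\sum_{Q\in\mathcal I}|Q|\beta_QB_Q^{3d}\sum_{Q'\prec Q}|y_{Q'}|^{3d}.$$

By (11), $\|\boldsymbol\phi\|\le n$. By (12), $\mathbb E\|\mathbf g\|_*^{3d}\le C$ for every tree.

Put $z_Q=n\mu(Q)$ and $\kappa_L=\max\{1,1/z_{L^+}\}$, which is almost surely finite. Lemma B.2 below states that

$$nW_d^d(\mu,\nu)\le C\Big[1+\sum_L|L|z_L+\sum_L|L|\kappa_L^{3d}+\|(\nu-\mu)\boldsymbol\phi\|_*^{3d}\Big].\tag{13}$$

The last term has bounded expectation by (3). It remains to treat the two sums.

**The pilot sample.** Leaves of volume at most $1/n$ contribute at most one to the first sum. Every other leaf has fewer than $K$ pilot points. For a fixed cube $Q$ with pilot count $Y$,

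$$\Pr(Y<K)\le2^K\,\mathbb E2^{-Y}\le2^Ke^{-z_Q/2},\qquad\Pr(Y\ge K)\le z_Q^K.$$

The second sum is at most $1+\sum_{Q\in\mathcal I,\,z_Q\le1}|Q|z_Q^{-3d}$. Since $K=3d+1$, both sums have expectation at most

$$1+C\sum_{Q:\,z_Q>0}|Q|\min\{z_Q,1/z_Q\},\tag{14}$$

where $Q$ now ranges over all dyadic cubes.

Fix $a>0$ and consider the cubes with $a<z_Q\le2a$. The maximal ones are disjoint. Inside each of them, at most one cube per level has $z_Q>a$. The volumes of all these cubes therefore sum to at most two. Summing over $a=2^i$, $i\in\mathbb Z$, bounds (14) by a constant and proves (10). ∎

**Lemma B.2 (transport inequality).** *Fix a tree as above. Inequality (13) holds for all $\mu,\nu\in\mathcal P(X)$ such that every $\kappa_L$ is finite.*

*Proof.* Write $W=W_d(\mu,\nu)$ and $\mathbf e=(\nu-\mu)\boldsymbol\phi$. Let $\Theta$ be the bracket in (13) divided by $n$.

Take $u$ and $\tau$ from Lemma B.3 with $p=d$. Let $o_L$ be the oscillation of $u$ on $L$, and let $\tau_L=\inf_{L^+}\tau$. That lemma gives

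$$o_L\le Cr_L(\tau_L+r_L)^{d-1}.\tag{15}$$

For each node $Q$, let $m_Q$ be a median of $u$ under Lebesgue measure on $Q$. Replace $u$ by $m_L$ on each leaf and telescope along the tree:

$$W^d\le(\nu-\mu)u\le\sum_L(\mu+\nu)(L)\,o_L+\sum_{Q\in\mathcal I}\sum_{Q'\prec Q}|m_{Q'}-m_Q|\,|(\nu-\mu)(Q')|.$$

Here $|(\nu-\mu)(Q')|=B_Q|e_{Q'}|/(n\sqrt{\beta_Q})$. Define

$$w_L=\sum_{Q\in\mathcal I,\ Q\supset L}(r_L/r_Q)^{1/3}B_Q\sum_{Q'\prec Q}|e_{Q'}|.$$

By Lemma B.4, the double sum is at most $(C/n)\sum_Lw_Lo_L$. Since $\beta_{L^+}\ge c$, we also have $\nu(L)\le\mu(L)+Cw_L/n$. Together with (15), this yields

$$W^d\le C\sum_L\big(\mu(L)+w_L/n\big)\,r_L(\tau_L+r_L)^{d-1}.\tag{16}$$

The weights $(r_L/r_Q)^{1/3}$ in $w_L$ sum to at most four. Hölder's inequality and the identity $\sum_{L\subset Q}|L|(r_L/r_Q)^{1/3}=|Q|\beta_Q$ therefore give

$$\sum_L|L|w_L^{3d}\le C\|\mathbf e\|_*^{3d}.\tag{17}$$

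Now set $\alpha_L=\mu(L)+1/(n\kappa_LB_{L^+}^2)$, and note that $1/(n\kappa_L)=\min\{1/n,\mu(L^+)\}$. Each cube is the parent of at most $2^d$ leaves. Using $\beta_{L^+}\ge c$ and (11), we get

$$\sum_L\alpha_L\tau_L^d\le\mu(\tau^d)+C\sum_{Q\in\mathcal I}\frac{\beta_Q}{B_Q^2}\int_Q\tau^d\,d\mu\le CW^d.$$

Also $\sum_L\alpha_Lr_L^d\le\Theta$. Hence

$$\sum_L\alpha_L(\tau_L+r_L)^d\le C(W^d+\Theta).\tag{18}$$

On the other hand,

$$\sum_L|L|\,\frac{(\mu(L)+w_L/n)^d}{\alpha_L^{d-1}}
\le\frac Cn\sum_L|L|\Big[z_L+w_L^d\big(\kappa_LB_{L^+}^2\big)^{d-1}\Big]\le C\Theta.\tag{19}$$

The last step uses $w^d(\kappa B^2)^{d-1}\le w^{3d}+\kappa^{3d}+B^{6d}$ for $\kappa,B\ge1$, followed by (12) and (17).

Apply Hölder's inequality to (16), using (18) and (19). We obtain $W^d\le C\Theta^{1/d}(W^d+\Theta)^{1-1/d}$, which implies $W^d\le C\Theta$. ∎

The next lemma plays the role of the comparison between Wasserstein distances and negative Sobolev norms (Peyre, 2018), in a form suited to singular measures.

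**Lemma B.3 (linearization).** *For $\mu,\nu\in\mathcal P(X)$, there are a continuous function $u$ and a 1-Lipschitz function $\tau\ge0$ such that*

$$\mu(\tau^p)\le W_p^p(\mu,\nu)\le(\nu-\mu)u,$$

*and, for all $z,z'\in X$,*

$$u(z')-u(z)\le C_p\,\rho(z,z')\big(\tau(z)+\rho(z,z')\big)^{p-1}.$$

*Proof.* Kantorovich duality (Villani, 2009, Theorem 5.10) provides continuous functions $a$ and $b(y)=\min_x[a(x)+\rho(x,y)^p]$ with $W_p^p=\nu b-\mu a$. Moreover, $b(y)=a(x)+\rho(x,y)^p$ on the support $\Gamma$ of an optimal coupling. Define

$$u(z)=\min_x\big[a(x)+2^p\rho(x,z)^p\big],\qquad
\tau(z)=\min_{(x,y)\in\Gamma}\big[\rho(z,x)+\rho(x,y)\big].$$

Then $b\le u\le a$, so $W_p^p\le(\nu-\mu)u$. The function $\tau$ is 1-Lipschitz, and $\tau(x)\le\rho(x,y)$ on $\Gamma$, so $\mu(\tau^p)\le W_p^p$.

Fix $z$. Let $x'$ attain $u(z)$, let $(x,y)$ attain $\tau(z)$, and put $t=\rho(x',z)$. Then

$$a(x')+2^pt^p\le a(x)+2^p\tau(z)^p,\qquad
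a(x)\le b(y)\le a(x')+(t+\tau(z))^p.$$

Add these inequalities and use $(t+\tau)^p\le2^{p-1}(t^p+\tau^p)$. This gives $t^p\le3\tau(z)^p$. Finally,

$$u(z')-u(z)\le2^p\big[(t+\rho(z,z'))^p-t^p\big],$$

and the mean value theorem completes the proof. ∎

**Lemma B.4 (medians).** *Let $d\ge2$ and let $u$ be continuous. For $Q\in\mathcal I$ and $Q'\prec Q$,*

$$|m_{Q'}-m_Q|\le C\sqrt{\beta_Q}\sum_{L\subset Q}(r_L/r_Q)^{1/3}o_L.$$

*Proof.* Write $s_L=r_L/r_Q$. Fix $t$ strictly between the two medians, and let $\mathcal L_t$ be the set of leaves $L\subset Q$ with $t\in u(L)$.

One of the sets $\{u<t\}$ and $\{u>t\}$ occupies at least half of $Q$, and the other occupies at least half of $Q'$. So independent uniform points $x,y\in Q$ satisfy $u(x)<t<u(y)$ with probability at least $2^{-d-2}$.

Join $x$ to $y$ by changing one coordinate at a time. On that event, the path meets a leaf of $\mathcal L_t$. Each of its $d$ segments lies on a uniformly random line parallel to one axis, so the path meets a given leaf with probability at most $d\,s_L^{d-1}$. Since $d-1\ge(d+1)/3$, Hölder's inequality gives

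$$\frac{2^{-d-2}}d\le\sum_{L\in\mathcal L_t}s_L^{d-1}
\le\sum_{L\in\mathcal L_t}\big(s_L^{1/3}\big)^{2/3}\big(s_L^{d+1/3}\big)^{1/3}
\le\Big(\sum_{L\in\mathcal L_t}s_L^{1/3}\Big)^{2/3}\beta_Q^{1/3}.$$

Thus $1\le C\sqrt{\beta_Q}\sum_{L\in\mathcal L_t}s_L^{1/3}$. Integrate over $t$, noting that $u(L)$ is an interval of length $o_L$. ∎

### B.3 Proof of Theorem 3.6 when $d=p=1$

Recall that $W_1$ on an interval is the $L^1$ distance between distribution functions.

**Upper bound.** We use the binary tree method for prefix sums (Dwork et al., 2010). Let $R=J2^J$ and $n=0$. Take the features $(R/\sqrt J)1_Q$ for all dyadic intervals $Q$ of levels $1,\dots,J$.

For each interior grid point $t=i2^{-J}$, the interval $[0,t)$ is a disjoint union of at most $J$ of these intervals. So there is a linear form $\Lambda_t$ with $\Lambda_t(\mu\boldsymbol\phi)=\mu([0,t))$ for all $\mu$, and $\mathbb E|\Lambda_t(\mathbf g)|\le J/R=2^{-J}$.

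Set $\|\mathbf y\|_*=2^{-J}\sum_t|\Lambda_t(\mathbf y)|$. Rounding both measures to the grid shows that

$$W_1(\mu,\nu)\le2^{1-J}+\|(\nu-\mu)\boldsymbol\phi\|_*.$$

By (3), the right side has expectation at most $4\cdot2^{-J}$. We obtain probes of accuracy $\varepsilon$ and degree $C\varepsilon^{-1}\log(2/\varepsilon)$ for all $\varepsilon<1$. Proposition 3.4 gives $E_N\lesssim(\log N)/N$.

**Lower bound.** Let $J$ be the least positive integer with $c_0^2J4^J>2N$, and put $M=4^J$. Then $J\asymp\log N$ and $M\asymp N/\log N$. The *intervals of level $j$* are the $4^j$ equal subintervals of $[0,1]$.

*Encoding.* Encode a bit $b$ in three stages, with independent randomness.

1. Share $b$ into $J$ bits, one for each level $j=0,\dots,J-1$.
2. Share the bit of level $j$ into $4^j$ bits, one for each interval of that level.
3. Split the bit of interval $I$ into $M|I|$ bits.

Let $\delta=1/(9M\sqrt J)$, and let $c_I$ be $\delta$ times the sum of the final bits of $I$. Then

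$$\sum_Ic_I^2/|I|\le J\delta^2M^2=1/81.\tag{20}$$

Consider any set of at most $2N$ final bits. Call an interval *exposed* if all its bits belong to the set. Call level $j$ exposed if at least $c_04^j$ of its intervals are. An exposed level uses at least $c_0M$ bits, so fewer than $c_0J$ levels are exposed. The law of the chosen bits in an unexposed level does not depend on that level's bit. By conditional independence and Lemma B.1, the joint law of the chosen bits does not depend on $b$.

Next, compare any encoding of 0 with any encoding of 1, and write $\Delta$ for the difference between them. The distance property in Lemma B.1 gives:

$$\text{on at least }c_0J\text{ levels, the intervals with }|\Delta c_I|\ge\delta\text{ have total length at least }c_0.\tag{21}$$

*From bits to measures.* Let $\psi$ be the piecewise affine function with values $0,1,-2,1,0$ at $0,\frac14,\frac12,\frac34,1$. It is orthogonal to affine functions on $[0,1]$, and $\int\psi^2=2/3$, $\int(\psi')^2=80$.

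Let $\psi_I$ be its copy on $I$ with the same heights, extended by zero. Copies from coarser levels are affine on $I$. Therefore both families $(\psi_I)$ and $(\psi_I')$ are orthogonal.

Set $f=\sum_Ic_I\psi_I$ and $v=f'$. Then $\int v=0$, and $\int v^2\le1$ by (20). Define a probability measure on $[0,2]$ with

- density $(1+v(t))^2/4$ at $t$, for $0<t<1$;
- density $(1-v(t))^2/4$ at $1+t$, for $0<t<1$;
- an atom of mass $(1-\int v^2)/4$ at each of the points 1 and 2.

Its distribution function $\Phi$ satisfies $\Phi(t)-\Phi(1+t)=f(t)-\frac12$ for $0<t<1$. Rescale the measure to $[0,1]$, and let $\Pi_b$ be its law.

The measure is quadratic in the bits, so $\Pi_0^{(N)}=\Pi_1^{(N)}$. By the identity for $\Phi$, two measures from the respective supports are at $W_1$ distance at least $\frac12\|\Delta f\|_{L^1}$. Lemma B.5 bounds this below by $c\delta\sqrt J=c/(9M)$. Proposition 2.1 now gives $E_N\gtrsim(\log N)/N$. ∎

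**Lemma B.5.** *If (21) holds, then $\|\Delta f\|_{L^1}\ge c\,\delta\sqrt J$.*

*Proof.* We adapt the stopping argument for martingale square functions (Burkholder, 1966). Write $H=\Delta f$, and let $H_j$ be the part of its expansion from levels $0,\dots,j-1$.

On an interval $I$ of level $j\le J$, the function $H_j$ is the orthogonal projection of $H$ onto affine functions. The kernel of this projection is bounded by $4/|I|$. Hence

$$\sup_I|H_j|\le\frac4{|I|}\int_I|H|.\tag{22}$$

Let $t=2\|H\|_{L^1}/c_0$. Call an interval of level at most $J$ *stopped* if it is maximal among those on which $|H|$ has average greater than $t$. Stopped intervals have total length at most $c_0/2$. The root is not stopped, so the average of $|H|$ on a stopped interval is at most $4t$.

Let $\tilde H$ be the sum of $\Delta c_I\psi_I$ over intervals $I$ not contained in a stopped interval. On a stopped interval of level $j$ we have $\tilde H=H_j$. On every level-$J$ interval outside the stopped intervals we have $\tilde H=H_J$. In both cases, (22) gives $|\tilde H|\le16t$.

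Orthogonality and (21) now imply

$$256t^2\ge\int\tilde H^2\ge\frac23\,\delta^2\cdot c_0J\cdot\frac{c_0}2,$$

which proves the claim. ∎

### B.4 Proof of Theorem 3.7

Here $M_j=2^{\lfloor jp\rfloor+1}$, so $\overline N_J\asymp J^{3/2}2^{Jp}$. Theorem 3.5 gives the upper bound.

For the lower bound, use the coefficients $c_I$ from Section B.3, but set

$$v=\sum_Ic_I\,\frac{1_{I^-}-1_{I^+}}{|I|},$$

where $I^-$ and $I^+$ now denote the two halves of $I$. The summands are orthogonal, so $\int v^2\le1$ by (20). Also, $\int_{I^-}v-\int_{I^+}v=2c_I$.

Identify each of the cylinders with prefixes $00$ and $01$ with $[0,1]$ through binary expansion. Put density $(1+v)^2/4$ on the first and $(1-v)^2/4$ on the second. Put the remaining mass at a fixed sequence beginning with 1. This measure is quadratic in the bits, so the two populations again have the same $N$-sample law.

We have $\rho(x,y)^p=\sum_{i\ge1}2^{-i}\,1\{x,y\text{ have different prefixes of length }i\}$. Therefore

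$$W_p^p(\mu,\mu')\ge\frac12\sum_{i\ge1}2^{-i}\sum_A|(\mu-\mu')(A)|,$$

where the inner sum is over cylinders of length $i$.

For $I$ of level $j$, the two halves of $I$ in the two copies form four cylinders of length $2j+3$. The two densities differ by $v$, so these cylinders contribute at least $2|\Delta c_I|$ to the inner sum. By (21), measures from the two supports satisfy

$$W_p^p\ge\frac18\sum_I|I|\,|\Delta c_I|\ge\frac{c_0^2J\delta}8\asymp\frac{(\log N)^{3/2}}N .$$

Proposition 2.1 completes the proof. ∎

## C Proof of Theorem 4.1

**A finite-space estimator.** Suppose $X$ has $k\le N$ points and diameter $\Delta$. A group is summarized by its histogram, which takes at most $\binom{N+k-1}{N}\le4^N$ values.

Choose $\hat\Pi$ whose histogram law is nearest in $\ell_1$ to the empirical law of the $m$ histograms. By Cauchy–Schwarz and the triangle inequality, the histogram laws of $\hat\Pi$ and $\Pi$ have expected $\ell_1$ distance at most $2\sqrt{4^N/m}$.

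Let $F$ be 1-Lipschitz, shifted so that $|F|\le\Delta$. The polynomials of degree at most $N$ form a finite-dimensional space, so one of them satisfies $\sup|F-P|\le E_N\le\Delta$. Its symmetric kernel is given by polarization:

$$h(x_1,\dots,x_N)=\frac1{N!}\sum_{\emptyset\ne A\subseteq\{1,\dots,N\}}(-1)^{N-\#A}(\#A)^N\,P\Big(\frac1{\#A}\sum_{i\in A}\delta_{x_i}\Big).$$

Hence $|h|\le2\Delta(2e)^N$, uniformly in $F$. Since $h$ is a function of the histogram, Kantorovich–Rubinstein duality gives

$$\mathbb E\,\mathcal W(\hat\Pi,\Pi)\le2E_N+4\Delta(4e)^N/\sqrt m.\tag{23}$$

**Part (b).** The upper bound follows from (4) and (23). For the lower bound, populations with the same $N$-sample law generate identically distributed data. Proposition 2.1 therefore gives $\mathcal R(m,N)\ge E_N$ on every space.

**Part (a), upper bound.** Let $n=\min\{N,\lfloor(\log m)/10\rfloor\}$. If $n<2$, the claim holds by adjusting the constant.

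Otherwise, retain $n$ observations per group and round them to a grid of $\lfloor n^{1/d}\rfloor^d\le n$ points. Rounding changes the population by at most $Cn^{-1/d}$ in $\mathcal W$. By Proposition 2.1, the value of $E_n$ for the grid is at most its value for the cube.

Since $(4e)^n\le m^{1/4}$, Theorem 3.6 and (23) bound the risk by $C(n^{-1/d}+m^{-1/4})$. This has the claimed order.

**Part (a), lower bound.** We already have $\mathcal R(m,N)\ge E_N\gtrsim N^{-1/d}$. It remains to prove $\mathcal R(m,N)\gtrsim(\log m)^{-1/d}$.

Let $k=\lceil2\log_2(8m)\rceil$, and choose $k$ pairs of points in the cube, with all $2k$ points at mutual distance at least $r\asymp k^{-1/d}$. Greedy selection gives at least $2^{0.71k}\ge8m$ binary strings of length $k$ at mutual Hamming distance at least $k/20$. Each string selects one point from every pair and defines the uniform measure on those points. These measures are at mutual $W_p$ distance at least $2\varepsilon$, where $\varepsilon=r/40$.

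Label $8m$ of them as $\mu_{i,0},\mu_{i,1}$ for $1\le i\le4m$. Draw independent fair bits $b_i$, and let $\Pi$ be uniform on the measures $\mu_{i,b_i}$. Reveal the $m$ sampled measures to the estimator, which can only help it. Let $U$ be the set of unsampled indices, so that $\#U\ge3m$.

The functional

$$F(\nu)=\max_{i\in U}\big(\varepsilon-W_p(\nu,\mu_{i,b_i})\big)_+$$

is 1-Lipschitz, and $\int F\,d\Pi\ge3\varepsilon/4$.

Given everything the estimator sees, the bits $b_i$ with $i\in U$ remain fair. Each $\nu$ is at distance less than $\varepsilon$ from at most one of the $8m$ measures. Thus $\mathbb E\int F\,d\hat\Pi\le\varepsilon/2$, and

$$\mathbb E\,\mathcal W(\hat\Pi,\Pi)\ge\varepsilon/4\asymp(\log m)^{-1/d}.\qquad∎$$
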